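\documentclass[aps,preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\lst}{\mathcal{L}}
\newcommand{\dH}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}

\title{Entropies of sparse networks of large mean degree constrained by
distance-based generalized degrees of any depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We calculate the entropy left in a sparse random network when the number of
nodes at each distance $1,\ldots,L$ from every node is prescribed. The result
holds for all $L$, in hidden-variable ensembles whose kernel is bounded above
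and away from zero, to leading order as first the size $N$ and then the
connectivity $c$ become large. It is given by a densest-subgraph formula. For
Erd\H{o}s--R\'enyi networks the entropy per node is
$(\frac c2\log N-\frac14L^2\log c)_+$, up to an arbitrarily small fraction of
$c\log N$. At this order the hierarchy therefore exhausts the entropy at the
depth $\sqrt{2c\log N/\log c}$, as early as counting allows.
\end{abstract}

\maketitle

\section{Introduction}

The entropy of a network ensemble measures how much of a network is left
undecided by a list of structural constraints \cite{Bianconi}. Bianconi,
Coolen and P\'erez Vicente \cite{BCP} proposed a hierarchy of such
constraints, in which every node is assigned its generalized degrees up to a
depth $L$, and asked how far these specify the microscopic wiring. For sparse
ensembles with hidden variables they derived a steepest-descent formula at
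fixed $L$. Roberts and Coolen \cite{RC} pursued the case $L=2$, and Bordenave
and Caputo \cite{BC} proved a large deviation principle for the neighbourhoods
of fixed depth in Erd\H{o}s--R\'enyi graphs. At fixed depth, however, the
constraints carry an information of order $N$, whereas the network has entropy
of order $N\log N$. The question of \cite{BCP} can only be decided when $L$
grows with $N$.

The closest results that we know of concern other data or other questions.
Distance counts up to a depth of order $\log N$ distinguish the nodes of a
random regular graph \cite{Bollobas}. Exact assembly of a sparse random graph
from its complete unlabelled neighbourhoods requires a depth of order $\log N$
\cite{MR,DJM}. In dense random graphs three walk counts per node distinguish
the nodes \cite{VZ}, and $N$ of them determine the graph \cite{OT,LS}.

In this paper we find the leading order of the entropy at every depth. We take
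the generalized degrees to be the numbers of nodes at given distances. We
assume that the kernel of the ensemble is bounded above and away from zero,
and that the connectivity $c$ is a large constant; the error is a fraction of
$cN\log N$ which tends to zero as $c\to\infty$. In units of $\log N$, each
link costs one unit and each node supplies about $\alpha=L^2\log c/(4\log N)$
units. We show that the entropy that remains is the largest excess of cost
over supply in any set of nodes. In particular, at this order, it vanishes
exactly when $\alpha$ reaches the link density of the densest part of the
ensemble.

That the entropy is at least this large follows from counting. The work lies
in the converse. A generalized degree of depth $\ell+1$ is essentially a sum
of those of depth $\ell$ over the unknown neighbours. The coefficients of
these equations are thus themselves functions of the network, and there is no
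independent disorder to average over. Solving the equations node by node pays
for every link at both of its ends, and loses a factor two in $\alpha$. We
instead reveal the generalized degrees a few digits at a time, and use leaves
attached to a sparse set of nodes as fresh randomness for each group of
digits. An inequality from optimal transport shows that a node's new digits
are almost fully informative, unless many nodes are already known to lie near
it. In that case its links can be found cheaply.

Several ingredients are borrowed. The transport inequality is proved by the
method of Cordero-Erausquin \cite{CE}, and is an entropic relative of Serre's
determinant inequality for positive tensors \cite{Serre}. The weighted second
moment on a tree is that of Lyons \cite{Lyons}. Differentiating an entropy
with respect to the fraction of revealed variables comes from coding theory
\cite{MMU}, and closing such a relation into a first-order equation is in the
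spirit of \cite{Mourrat}. The variational expression itself appears in the
theory of load balancing \cite{AS}.

Section II fixes the definitions. Section III states and proves the entropy
formula. Section IV applies it to specific ensembles and to link prediction,
and gives a reconstruction algorithm that works at a larger depth. Section V
concludes.

\section{Formulation of the problem}

\subsection{Hidden-variable ensembles}

Node $i\in V=\{1,\ldots,N\}$ carries a hidden variable $x_i$. These values are
arbitrary, fixed and known. The network $G$ contains each link $\{i,j\}$,
$i\neq j$, independently with probability
\begin{equation}
p_{ij}=\frac cN\,Q(x_i,x_j),\qquad K^{-1}\le Q\le K, \label{ensemble}
\end{equation}
where $Q$ is symmetric. Let $\pp$ be the matrix $(p_{ij})$, diagonal included,
and $\nu$ its largest eigenvalue. The entries of the Perron vector differ by a
factor at most $K^2$. Hence
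\begin{equation}
c/K\le\nu\le cK,\qquad K^{-2}\nu^\ell\le(\pp^\ell\one)_i\le K^2\nu^\ell .
\label{perron}
\end{equation}
We write $\bar e(J)$ for the expected number of links inside a set
$J\subseteq V$.

\subsection{Generalized degrees and their entropy}

Let $k_i^\ell$ be the number of nodes at distance exactly $\ell$ from $i$, and
let $\bk_i=(k_i^1,\ldots,k_i^L)$ and $\bk=(\bk_i)_{i\in V}$. This is the
definition given in the introduction of \cite{BCP}. The calculations there use
numbers of walks, which on a tree are equivalent for $L\le3$ but not beyond.
We prove nothing about walk counts.

We write $H$ for Shannon entropy and $\dH$ for differential entropy, with
natural logarithms. The quantity to be calculated is
\begin{equation}
\Sigma_L=\frac{H(G\,|\,\bk)}{N\log N}.
\end{equation}
The entropy $\Omega_L$ of \cite{BCP} is $N^{-1}$ times the logarithm of the
probability of the observed $\bk$. Since $H(G)=\bar e(V)\log N+O(N)$, the two
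are related by
\begin{equation}
-\frac{\E\,\Omega_L}{\log N}=\frac{\bar e(V)}N-\Sigma_L+o(1). \label{omega}
\end{equation}

Throughout, $C$ is a constant that depends only on $K$. The symbols $O$ and
$o$ refer to $N\to\infty$ at fixed $c$, $K$ and accuracy parameters, uniformly
in everything else. The norm of a matrix is its Frobenius norm, and integer
parts of vectors are taken coordinatewise.

\subsection{Elementary estimates}

We only need to consider $L=O(\sqrt{\log N})$. Except with a probability
smaller than any power of $N$, all degrees are at most $\log N$, so that all
balls of radius $4L$ have at most $\Gamma=(\log N)^{5L}=N^{o(1)}$ nodes. Call
a node \emph{regular} if its ball of radius $4L$ induces a tree. By the usual
breadth-first exploration, outside an event of probability $O(\Gamma^2/N)$ a
given node is regular and its ball coincides with that of a branching process,
in which an individual of type $i$ has a child of type $j$ with probability
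$p_{ij}$, independently over $j\in V$. The same holds for the subtree beyond a
given path of one or two links, conditional on the presence of that path.
At a regular node $i$,
\begin{equation}
k_i^2=\sum_{j\sim i}k_j^1-k_i^1,\qquad
k_i^{\ell+1}=\sum_{j\sim i}k_j^\ell-(k_i^1-1)k_i^{\ell-1}\quad(2\le\ell<L).
\label{recursion}
\end{equation}

We use two entropy bounds. Let $U,U'$ be random vectors in $\R^d$ with
$\E|U-U'|^2\le Ad$ and $A\ge1$. By the maximum entropy property of the
Gaussian,
\begin{equation}
H(U|U')\le\tfrac d2\log A+Cd\quad\text{or}\quad
\dH(U|U')\le\tfrac d2\log A+Cd, \label{maxent}
\end{equation}
according as $U$ is integer valued or has a density. If $F$ and $\lst$ are
random sets of node pairs, then
\begin{equation}
H(F|\lst)\le\E|F\setminus\lst|\,\log N+\E|F|\,\log(2+\E|\lst|/N)+CN .
\label{coding}
\end{equation}
Indeed, the right side bounds the cross entropy with respect to the product
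law that includes pairs in $\lst$ with probability $N/(2N+\E|\lst|)$, and all
other pairs with probability $1/N$.

\section{Asymptotic value of the entropy at any depth}

Define
\begin{equation}
\alpha=\frac{L^2\log\nu}{4\log N},\qquad
\Phi(\alpha)=\frac1N\max_{J\subseteq V}\big[\bar e(J)-\alpha|J|\big],\qquad
\alpha_*=\max_{J\ne\emptyset}\frac{\bar e(J)}{|J|}.
\end{equation}

\begin{theorem}\label{main}
For every $K\ge1$ and $\varepsilon>0$ there is $c_0$ with the following
property. If $c\ge c_0$ and $N\ge N_0(c,K,\varepsilon)$, then for every
ensemble (\ref{ensemble}) and every $L\ge1$,
\begin{equation}
\Phi(\alpha)-\varepsilon\ \le\ \Sigma_L\ \le\ \Phi(\alpha)+\varepsilon c .
\end{equation}
\end{theorem}

We have $c/(3K)\le\alpha_*\le cK/2$, and a set attaining $\alpha_*$ has at
least $2N/(3K^2)$ nodes. Therefore
\begin{equation}
\Phi(\alpha)=0\ \text{ if }\alpha\ge\alpha_*,\qquad
\Phi(\alpha)\ge\frac{\delta c}{5K^3}\ \text{ if }\alpha\le(1-\delta)\alpha_*.
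\label{gap}
\end{equation}
So $\Sigma_L/c$ becomes negligible at the depth
$L_*=2\sqrt{\alpha_*\log N/\log\nu}$, and not before. As $\Sigma_L$ is
nonincreasing in $L$, we may assume $\alpha\le cK$ in the proof.

\subsection{The lower bound}

We first show that
\begin{equation}
H(\bk_i)\le(\alpha+o(1))\log N. \label{onenode}
\end{equation}
A failure of the coupling contributes $O(1)$, so we may work in the branching
process. Let $\chi(t)=\sum_{j\le r}\chi_jt^j$ be the monic polynomial whose
roots are the eigenvalues of $\pp$ of modulus above $\sqrt\nu$. Its degree is
$r\le\tr\pp^2/\nu\le cK^3$, and $|\pp^s\chi(\pp)\one|^2=O(\nu^sN)$. The
vectors of type counts satisfy $z_t=\pp z_{t-1}+\delta_t$, where the
$\delta_t$ are martingale differences with uncorrelated coordinates of
variance $O(\nu^t/N)$. In $\sum_j\chi_jk_i^{\ell+j}$ the coefficient of
$\delta_t$ is $\pp^{\ell-t}\chi(\pp)\one$ for $t\le\ell$, and is a vector of
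squared length $O(N)$ for $\ell<t\le\ell+r$. This sum therefore has variance
$O(\ell\nu^\ell)$. By (\ref{maxent}), the entropy of $k_i^{\ell+r}$ given the
earlier generalized degrees of $i$ is at most $\frac\ell2\log\nu+O(\log 2L)$.
The first $r$ of them have entropy $O(1)$. Summation gives (\ref{onenode}).

Fix $J$. By (\ref{recursion}), $\bk$ is determined by the links not inside
$J$, the vectors $\bk_i$ with $i\in J$, and the list of irregular nodes with
their vectors. The last item has entropy $N^{o(1)}$. Since
$H(G|\bk)=H(G)-H(\bk)$, we get
$H(G|\bk)\ge(\bar e(J)-\alpha|J|-o(N))\log N$, as required.

The rest of this section proves the upper bound. We may assume
$\alpha\ge\varepsilon c/2$, because in any case
$\Sigma_L\le\bar e(V)/N+o(1)\le\Phi(\alpha)+\alpha+o(1)$.

\subsection{An entropy inequality for Gaussian mixtures}

\begin{lemma}\label{transport}
Let $(m,M)\in\R^d\times\R^{d\times N}$ be random, with finitely many values.
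Let $\xi,\zeta$ be standard Gaussian vectors, independent of each other and of
$(m,M)$. For $\kappa>0$ put $Y=\kappa(m+M\xi)+\zeta$ and
$\TT=\E[MM^\top|Y]$. Then
\begin{equation}
\dH(Y)\ge\tfrac d2\log(2\pi e)+\E\log\det(I+\kappa\TT)-\sqrt{d\,\E\|M\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be the density of $Y$ and $g$ the standard Gaussian density. There is
a convex function $\varphi$ on $\R^d$ such that $\nabla\varphi(Y)$ is standard
Gaussian \cite{Brenier}. Its Alexandrov Hessian $B$ satisfies
$f=g(\nabla\varphi)\det B$ almost everywhere \cite{McCann}. Hence
$\dH(Y)=\frac d2\log(2\pi e)-\E\log\det B(Y)$.

If $u$ is nondecreasing and $t$ is standard normal, integration by parts gives
$\E u'(t)\le\E[tu(t)]$. Apply this to the derivative of $\varphi$ along each
column of $I$ and of $\kappa M$, with all variables fixed except the
corresponding coordinate of $\zeta$ or $\xi$. We obtain
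\[
\E\,\tr B\le\E[\zeta\cdot\nabla\varphi(Y)]\le d,\qquad
\kappa\,\E\,\tr(MM^\top B)\le\E[M\xi\cdot\nabla\varphi(Y)]
\le\sqrt{d\,\E\|M\|^2}.
\]
As $B$ is a function of $Y$, we may replace $MM^\top$ by $\TT$. Now use
$\log\det(AB)\le\tr(AB)-d$ for the positive definite matrices
$A=I+\kappa\TT$ and $B$.
\end{proof}

The point is that $\TT$ can have almost full rank even when $M$ has very few
nonzero columns.

\subsection{Leaves, digits and revealed links}

Call the first $\lfloor N/2\rfloor$ nodes \emph{hosts}. Let $R$ be the set of
non-hosts that are isolated or whose only neighbour is a host. Let $G^*$
consist of $R$ and the graph induced on $V\setminus R$. From now on $\dist$ is
the distance in that graph, taken to be infinite at nodes of $R$.

Given $G^*$, the only condition on the remaining links is that each $r\in R$
has at most one, leading to a host. They can therefore be generated as
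follows. Put $w_{rh}=p_{rh}/(1-p_{rh})$, and let $w_r$ be its sum over hosts
$h$. Each $r\in R$ chooses a \emph{parent} $\pi(r)=h$ with probability
$w_{rh}/w_r$, and a bit $\beta_r$ of mean $w_r/(1+w_r)$. All choices are
independent, and $r$ is linked to its parent if $\beta_r=1$. The variances of
the bits lie between $1/(Cc)$ and $C/c$. For $v\notin R$,
\begin{equation}
k_v^{\ell+1}=|\{u:\dist(v,u)=\ell+1\}|
+\sum_{r:\ \dist(v,\pi(r))=\ell}\beta_r. \label{linear}
\end{equation}
Counting isolated nodes shows that $|R|\ge\gamma N$ with probability $1-o(1)$,
for some $\gamma(c,K)>0$.

Let $X_{v,\ell}=k_v^{\ell+1}$ for $v\notin R$ and $X_{v,\ell}=0$ for $v\in R$,
where the \emph{level} $\ell$ runs over $0\le\ell<L$. The array $X$ is a
function of $(\bk,R)$. It is also a function of $G^*$ and of the number of
nodes of $R$ linked to each host. Thus
\begin{equation}
H(G|\bk)\le H(G^*|X)+2N\log N,\qquad H(X|G^*)\le2N. \label{reduce}
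\end{equation}

We choose the constants in the following order. First take $\eta$ small, with
$1/\eta$ an integer, and put
\[
\Delta=\eta^2,\qquad\sigma=\eta^3,\qquad\kappa=(2/\sigma)^{1/\eta}.
\]
Next take $c$ large in terms of $K$ and $\eta$. Then take $n$ so large that
any sum of $n$ distinct bits, once standardized, can be coupled to a standard
normal variable with mean square difference at most $\kappa^{-2}$. This is
possible by Lindeberg's theorem, since the second moments agree. Finally take
$\rho_0>0$ such that, whenever $|R|\ge\gamma N$, each host has conditional
probability at least $\rho_0$, given $G^*$, of being chosen as a parent at
least $n$ times. None of these constants depends on $N$. Let $\tau^2$ be $n$
times the smallest value of $w_r/(1+w_r)^2$ over all non-hosts $r$.

At \emph{stage} $s=0,1,\ldots$ we observe the rounded array
\begin{equation}
Z_s=\Big(\Big\lfloor\frac{X_{v,\ell}}{\tau\sqrt{\rho_s\nu^\ell}}
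\Big\rfloor\Big)_{v,\ell},\qquad\rho_s=\rho_0\kappa^{-2s}.
\end{equation}
Each stage refines the precision by a factor $\kappa$. A level $\ell$ is
\emph{active} at stage $s$ if $\rho_s\nu^\ell\ge\nu^{\eta L}$. Let $a_s$ be
the number of active levels, and $s_*$ the first stage with none. Then
\begin{equation}
s_*\le\frac{L\log\nu}{\log\kappa},\qquad
\sum_{s<s_*}a_s\log\kappa=(1-\eta)^2\alpha\log N+O(L). \label{budget}
\end{equation}

We also reveal some links. Give the links of $G$ independent uniform marks in
$(0,1)$. Let $P_\theta$ be the set of links of $G^*$ with mark above $\theta$,
and call the links with mark at most $\theta$ \emph{hidden}. Put
\begin{equation}
\Sigma(s,\theta)=\frac{H(G^*|Z_s,P_\theta)}{N\log N}.
\end{equation}
By (\ref{reduce}), $\Sigma_L\le\Sigma(s_*,1)+2$. We shall compare the effects
of increasing $s$ and of decreasing $\theta$. Until Sec.~\ref{integration} we
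fix $s<s_*$ and $\theta\in[\Delta,1]$, and write $\rho=\rho_s$ and
$P=P_\theta$.

\subsection{Reduction of one stage to a determinant}

Thin the hosts that were chosen at least $n$ times, using independent coins,
to a set $S$ of \emph{sources} with $\Prob(h\in S|G^*)=\rho$ for every host
$h$. If $|R|<\gamma N$, take $S=\emptyset$. Occupation numbers produced by
independently placed balls are negatively associated \cite{DR}. Hence
$\Prob(h,h'\in S|G^*)\le\rho^2$ for $h\ne h'$.

For each source $h$, consider the sum of the bits of the $n$ smallest nodes
with parent $h$. Let $\tau_h\in[\tau,C\tau]$ be its standard deviation and
$\tilde\xi_h$ its standardized value. Let $\mathcal B$ consist of
$G^*,\pi,S,P$ and all the other bits. Given $\mathcal B$, couple the
$\tilde\xi_h$ independently to standard normal variables $\xi_h$, with mean
square difference at most $\kappa^{-2}$. For $h\notin S$ let
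$\tilde\xi_h=\xi_h$ be further independent normal variables. By
(\ref{linear}),
\[
Z_s=\lfloor m+M\tilde\xi\rfloor,\qquad
Z_{s+1}=\lfloor\kappa(m+M\tilde\xi)\rfloor,
\]
where $m$ and $M$ are functions of $\mathcal B$ and
\begin{equation}
M_{(v,\ell),h}=\frac{\tau_h}{\tau\sqrt{\rho\nu^\ell}}\,
\one\{h\in S,\ \dist(v,h)=\ell\}.
\end{equation}
By (\ref{perron}), $\E\|M\|^2\le CNL$. With an independent standard Gaussian
vector $\zeta$, define
\[
W=\lfloor m\rfloor,\qquad Y=\kappa(m+M\xi)+\zeta,\qquad
\obs=(P,W,Y),\qquad\TT=\E[MM^\top|\obs].
\]
The vectors $Z_s-W$, $W-Z_{s+1}/\kappa$ and $Y-Z_{s+1}$ have mean square
length at most $CNL$. Using (\ref{maxent}) three times,
\begin{align*}
H(Z_{s+1}|P)&\ge H(W|P)+H(Z_{s+1}|W,P)-CNL\\
&\ge H(Z_s|P)+\dH(Y|W,P)-CNL .
\end{align*}
Now $H(G^*|Z_s,P)=H(G^*|P)-H(Z_s|P)+H(Z_s|G^*,P)$, and the last term lies in
$[0,2N]$ by (\ref{reduce}). The same holds at stage $s+1$. Apply
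Lemma~\ref{transport} conditionally on $(P,W)$, and average using Jensen's
inequality. This gives
\begin{equation}
N\log N\,\big[\Sigma(s,\theta)-\Sigma(s+1,\theta)\big]
\ge\E\log\det(I+\kappa\TT)-CNL. \label{gain}
\end{equation}

\subsection{Counting the sources}

Fix an active level $\ell$, and put $\lambda=\rho\nu^{\ell-1}\ge\nu^{\eta L-1}$.
A \emph{branch} is an ordered link $e=(v,w)$ of $G^*$ with $v$ regular. Let
$S_e$ be the set of sources at distance $\ell$ from $v$ that are reached
through $w$. For $h,h'\in S_e$ let $\omega(h,h')$ be the number of links
common to the paths from $w$ to $h$ and to $h'$. Put
\[
\mathcal E_e=\sum_{h,h'\in S_e:\ \omega(h,h')\ge1}\sigma^{-3\omega(h,h')},
\qquad b=\frac1{24K^4}.
\]

\begin{lemma}\label{moments}
We have $\E\sum_e|S_e|^2\le CcN\lambda^2$ and
$\E\sum_e\mathcal E_e\le C\sigma^{-3}N\lambda^2$. The expected number of
ordered links of $G^*$ that are not branches with $|S_e|\ge2b\lambda$ is at
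most $CN$.
\end{lemma}

\begin{proof}
A triple $(e,h,h')$ with $h\ne h'$ and $\omega(h,h')=i$ consists of a path of
$i+1$ links followed by two disjoint paths of $\ell-1-i$ links. By
(\ref{perron}), the expected number of such triples is at most
$K^6N\nu^{1-i}\lambda^2$. For $h=h'$ the bound is $K^2N\nu\lambda$. The first
two claims follow by summation, once $\nu^\eta\ge2\sigma^{-3}$.

In the branching process started at $w$, the number of hosts in generation
$\ell-1$ has mean at least $\nu^{\ell-1}/(3K^4)$. Its variance is at most the
expected number of pairs in that generation which share their first ancestor
after $w$. This is at most $\sum_{i\ge1}K^6\nu^{2\ell-2-i}\le C\nu^{2\ell-3}$.
So, given that $\{v,w\}$ is a link, with probability at least $1-C/c$ the node
$v$ is regular and at least $4b\nu^{\ell-1}$ hosts lie at distance $\ell$ from
it through $w$. In that case, given $G^*$ with $|R|\ge\gamma N$, the variable
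$|S_e|$ has mean at least $4b\lambda\to\infty$ and variance at most its mean.
Chebyshev's inequality proves the last claim.
\end{proof}

\subsection{Nodes that supply information}

Call two distinct nodes \emph{partners} if
$\Prob(\dist(u,v)\le2L\,|\,\obs)\ge\Gamma^{-6}$. This relation is determined
by $\obs$. The expected number of pairs of partners is $O(N\Gamma^7)$.

Let $e=(v,w)$ be a branch and $h\in S_e$. A \emph{rival} of $v$ at $h$ is a
partner $u$ of $v$ with $\dist(u,h)\le\ell$. We say that $h$ is
\emph{private} for $v$ if
\begin{enumerate}
\item[(i)] at most $\sqrt c$ neighbours of $w$ in $G^*$ are partners of $v$,
and
\item[(ii)] every rival of $v$ at $h$ is a neighbour of $w$ at distance
exactly $\ell$ from $h$.
\end{enumerate}
Let $D_v$ be the number of private sources of $v$ divided by $\rho\nu^\ell$,
and define
\begin{equation}
J_\ell=\{v:\E[D_v|\obs]\ge\sigma\}.
\end{equation}

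\begin{lemma}\label{det}
$\displaystyle\E\log\det(I+\kappa\TT)\ge(1-\eta)\log\kappa
\sum_{\ell\ \mathrm{active}}\big(\E|J_\ell|-\eta N\big)$.
\end{lemma}

\begin{proof}
We have $\det(I+\kappa\TT)=\prod_\ell\det A_\ell$, where $A_\ell$ is the Schur
complement at level $\ell$ with respect to the lower levels. For $z\in\R^V$,
$z^\top A_\ell z$ is the minimum of $\hat z^\top(I+\kappa\TT)\hat z$ over all
$\hat z$ that equal $z$ at level $\ell$ and vanish above it. The minimizer
$\hat z$ is linear in $z$. In particular $A_\ell\succeq I$ for every $\ell$.

Fix an active $\ell$ and keep only the rows of $M$ at levels up to $\ell$. Let
$y_h$ be column $h$. Each node occurs at most once in its support. Let $y_h'$
be obtained from $y_h$ by setting to zero the entries $(v,\ell)$ for which $h$
is private for $v$. Then
\[
\sum_hy_hy_h^\top=\sum_hy_h'y_h'^\top+D+E_1+E_2 .
\]
Here $D$ is diagonal and supported on level $\ell$, with entries at least
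$D_v$. The matrix $E_1$ collects the remaining entries between partners, and
$E_2$ those between distinct nodes that are not partners.

By (ii), $E_1$ is supported on level $\ell$. By (i), a branch $e=(v,w)$
accounts for at most $\sqrt c$ entries in row $v$, and for their transposes.
It contributes at most $C|S_e|/(\nu\lambda)$ to each. Different branches at
$v$ give different columns. By Lemma~\ref{moments},
$\E\|E_1\|^2\le CN/\sqrt c$.

As $1/\rho\le\nu^L\le\Gamma$, we have
$\E\|E_2\|^2\le\E\|MM^\top\|^2=O(N\Gamma^5)$. Given $\obs$, each entry of
$E_2$ is nonzero with probability at most $\Gamma^{-6}$. Write
$\bar E_i=\E[E_i|\obs]$. The Cauchy--Schwarz inequality gives
$\E\|\bar E_2\|^2=O(N/\Gamma)=o(N)$.

Consider the vectors $z$ supported on $J_\ell$ such that $z$ is orthogonal to
the eigenvectors of $\bar E_1$ with eigenvalue below $-\sigma/2$, and $\hat z$
is orthogonal to those of $\bar E_2$ with eigenvalue below $-1/\kappa$. They
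form a subspace of $\R^{J_\ell}$ of codimension at most
$4\sigma^{-2}\|\bar E_1\|^2+\kappa^2\|\bar E_2\|^2$. For large $c$ this has
mean at most $\eta N$. On that subspace
\[
z^\top A_\ell z\ge|\hat z|^2+\kappa\Big(\sigma|z|^2-\frac\sigma2|z|^2
-\frac1\kappa|\hat z|^2\Big)=\frac{\kappa\sigma}2|z|^2=\kappa^{1-\eta}|z|^2.
\]
The min-max principle completes the proof.
\end{proof}

\subsection{The links of the other nodes}

Let $P'$ contain each link of $G^*$ with probability $\sigma$, using new
independent coins. Let $\lst$ be the set of pairs $\{v,w\}$ such that $w$ is
joined to a partner of $v$ by a path in $P'$ of length between $0$ and $2L$.
This list is a function of $(\obs,P')$, and $\E|\lst|=O(N\Gamma^8)$.

\begin{lemma}\label{decode}
For each active $\ell$, the expected number of links of $G^*$ that are neither
inside $J_\ell$ nor in $\lst$ is at most $C\sigma cN$.
\end{lemma}

\begin{proof}
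We count ordered links $e=(v,w)$ with $v\notin J_\ell$. By
Lemma~\ref{moments} we may restrict to branches with $|S_e|\ge2b\lambda$, at an
expected cost $CN$. As $J_\ell$ is determined by $\obs$, we have
$\E\sum_{v\notin J_\ell}D_v\le\sigma N$. So the expected number of these
branches with at least $b\lambda$ private sources is at most $\sigma\nu N/b$.
Every other branch has a set $B$ of at least $b\lambda$ sources that are not
private. Fix such a branch, and condition on everything except $P'$.

If $w$ is a partner of $v$, then $\{v,w\}\in\lst$. If (i) fails, then
$\{v,w\}\notin\lst$ with probability at most $(1-\sigma)^{\sqrt c}$. In the
remaining case, each $h\in B$ has a rival $u\ne w$ that violates (ii). Let
$\Pi_h$ be the path from $w$ to $u$. Let $j$ be the number of links that it
shares with the path from $w$ to $h$. All these paths lie in the tree around
$v$, so
\[
\ell\ge\dist(u,h)=|\Pi_h|+\ell-1-2j .
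\]
If $j=0$, then $u$ would be a neighbour of $w$ at distance $\ell$ from $h$,
which is excluded. Hence $j\ge1$ and $|\Pi_h|\le2j+1\le\min(3j,2L)$. Thus
$\Pi_h$ follows the path to $h$ for at least a third of its length. It follows
that $|\Pi_h\cap\Pi_{h'}|\le3\omega(h,h')$ for all $h,h'\in B$.

The variable $\sum_{h\in B}\sigma^{-|\Pi_h|}\one\{\Pi_h\subseteq P'\}$ has
mean $|B|$ and variance
\[
\sum_{h,h'\in B}\big(\sigma^{-|\Pi_h\cap\Pi_{h'}|}-1\big)\le\mathcal E_e .
\]
When it is positive, $\{v,w\}\in\lst$. So the link is missed with probability
at most $\mathcal E_e/(b\lambda)^2$. By Lemma~\ref{moments}, the expected
total is at most $CN[1+\sigma c+c(1-\sigma)^{\sqrt c}+\sigma^{-3}]$. For large
$c$ this is at most $C\sigma cN$.
\end{proof}

\begin{lemma}\label{slope}
For each active $\ell$,
\begin{equation}
\Sigma(s,\theta)-\Sigma(s,\theta-\Delta)\le
\Delta\Big[\Phi(\alpha)+\alpha\frac{\E|J_\ell|}N+C\eta c\Big].
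\end{equation}
\end{lemma}

\begin{proof}
Let $F=P_{\theta-\Delta}\setminus P$. The left side, multiplied by $N\log N$,
is at most
\[
H(F|Z_s,P)\le I(F;W,Y|Z_s,P)+H(P')+H(F|\lst).
\]
The mutual information is at most $H(W|Z_s)+\dH(Y|Z_s)-\dH(\zeta)$. Since
$\E|Y-\kappa Z_s|^2\le C\kappa^2NL$, it is $O(NL)=o(N\log N)$. By
(\ref{coding}), the other two terms add up to at most
$(\E|F\setminus\lst|+C\sigma cN)\log N$.

Given $(G^*,\obs,P')$, each hidden link of $G^*$ belongs to $F$ with
probability $\Delta/\theta$. Let $e_\theta(J)$ be the number of hidden links
of $G$ inside $J$. By Lemma~\ref{decode},
\[
\E|F\setminus\lst|\le\frac\Delta\theta\,\E\,e_\theta(J_\ell)+C\sigma cN .
\]
For a fixed $J$, $e_\theta(J)$ is a sum of independent bits, with mean
$\theta\bar e(J)\le cKN$. Therefore
$\E\exp([e_\theta(J)-\theta\bar e(J)]/\sqrt c)\le e^{KN}$. Summing over the
$2^N$ sets and using Jensen's inequality, we get
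$\E\max_J[e_\theta(J)-\theta\bar e(J)]\le C\sqrt c\,N\le\sigma cN$. It remains
to use $\bar e(J_\ell)\le N\Phi(\alpha)+\alpha|J_\ell|$ and
$\sigma=\eta\Delta$.
\end{proof}

\subsection{Integration over the stages}\label{integration}

The same quantity $\E|J_\ell|$ controls the gain from one more stage and the
cost of hiding more links, so it can be eliminated. Put
\[
q_s=\frac{(1-\eta)a_s\log\kappa}{\alpha\Delta\log N}=o(1).
\]
Combine (\ref{gain}) with Lemmas~\ref{det} and \ref{slope}, and recall that
$\alpha\le cK$. The result is
\begin{equation}
\Sigma(s+1,\theta)\le(1-q_s)\Sigma(s,\theta)+q_s\Sigma(s,\theta-\Delta)
+q_s\Delta\big[\Phi(\alpha)+C\eta c\big]+\frac{CL}{\log N}. \label{scheme}
\end{equation}
For $\theta\le0$ only $R$ is unknown, so $\Sigma(s+1,\theta)\le1/\log N$. Thus
(\ref{scheme}) holds for every multiple $\theta\le1$ of $\Delta$.

Let $\Xi$ be a sum of independent bits with means $q_s$, $s<s_*$. By
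(\ref{budget}), $\Delta\Xi$ has mean $(1-\eta)^3+o(1)\le1$ and variance at
most $\Delta$. Hence $\E|1-\Delta\Xi|\le5\eta$. Iterating (\ref{scheme}) gives
\[
\Sigma(s_*,1)\le\E\,\Sigma(0,1-\Delta\Xi)+\Phi(\alpha)+C\eta c
+\frac{Cs_*L}{\log N}.
\]
By (\ref{coding}), $\Sigma(0,\theta)\le cK\max(\theta,0)+o(1)$. By
(\ref{budget}), $s_*L/\log N\le4\alpha/\log\kappa\le4\eta cK$. Therefore
$\Sigma_L\le\Phi(\alpha)+C\eta c+2$. Taking $\eta$ small and then $c$ large
proves Theorem~\ref{main}. \qed

\section{Applications of the entropy formula}

\subsection{Erd\H{o}s--R\'enyi and block ensembles}

For $Q=1$ we have $\nu=c$ and $\Phi(\alpha)=(c/2-\alpha)_++o(1)$. By
(\ref{omega}), for large $c$ and up to an error $\varepsilon c\log N$,
\begin{equation}
-\E\,\Omega_L=\min\Big\{\frac{L^2}4\log c,\ \frac c2\log N\Big\}.
\end{equation}
The two expressions meet at $L_*\sim\sqrt{2c\log N/\log c}$. This is far below
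the typical distance $\log N/\log c$: each node sees only $N^{o(1)}$ others.

Suppose next that the hidden variables take finitely many values, with
frequencies $f_x$. Up to $o(1)$, the expression maximized in $\Phi$ is convex
in the fraction of each class that $J$ contains. So the maximum is attained at
a union $A$ of classes:
\begin{equation}
\Phi(\alpha)=\max_A\Big[\frac c2\sum_{x,x'\in A}f_xf_{x'}Q(x,x')
-\alpha\sum_{x\in A}f_x\Big]+o(1).
\end{equation}
For example, take two equal classes with $Q(1,1)=5/2$ and
$Q(1,2)=Q(2,2)=1/2$. The mean degree is $c$, and
$\Phi=\max\{c/2-\alpha,\ 5c/16-\alpha/2,\ 0\}+o(1)$. The entropy has a kink at
$\alpha=3c/8$, after which only the dense class contributes, and reaches zero
at $\alpha=5c/8$.

If only the statistics of the generalized degrees are prescribed, the entropy
grows by at most $\log N!$. This changes $\Sigma_L$ by at most $1$, so
Theorem~\ref{main} holds for that constraint too.

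\subsection{Link prediction from a small sample}

\begin{corollary}
Fix $K$ and $\varepsilon\in(0,1)$, and let $c$ and then $N$ be large in
(\ref{ensemble}). Suppose that $\bk$ is observed, together with
$t=\lceil\varepsilon cN\rceil$ links drawn independently and uniformly from
$G$. If $\alpha\ge\alpha_*$, these observations determine a list of at most
$N^{1+\varepsilon}$ pairs that contains an expected fraction at least
$1-\varepsilon$ of all links. If $\alpha\le(1-\delta)\alpha_*$ and
$\varepsilon$ is small in terms of $\delta>0$ and $K$, no such list exists.
\end{corollary}

\begin{proof}
Let $e_1,\ldots,e_t$ be the sample and $e$ one further uniform link; we ignore
the exponentially unlikely event that $G$ has fewer than $N$ links. Let $\mu$
be the law of $e$ given the observations. If $\alpha\ge\alpha_*$,
exchangeability and Theorem~\ref{main} give
\[
\E[-\log\mu(e)]\le\frac{H(e_1,\ldots,e_t|\bk)}t
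\le\frac{H(G|\bk)}t+H(e|G)\le\Big(1+\frac{\varepsilon^2}2\Big)\log N .
\]
At most $N/\log N$ pairs have $\mu\ge(\log N)/N$. So
$-\log\mu(e)\ge(1-o(1))\log N$ with probability $1-o(1)$. By Markov's
inequality, $\mu(e)\ge N^{-1-\varepsilon}$ with probability at least
$1-\varepsilon$. The pairs with this property form the list.

Conversely, given such a list, (\ref{coding}) yields
$H(G|\bk)\le2t\log N+C\varepsilon cN\log N$. For small $\varepsilon$ this
contradicts Theorem~\ref{main} and (\ref{gap}).
\end{proof}

\subsection{Reconstruction node by node}

At a larger depth most links can be identified outright, in polynomial time
and with no sample. Let $\bar d=\max_i\sum_jp_{ij}$.

\begin{theorem}\label{local}
Fix $K$ and $\varepsilon\in(0,1)$, and let $c$ and then $N$ be large in
(\ref{ensemble}). If $\alpha\ge(1+\varepsilon)\bar d$, an algorithm with
running time $N^{Cc}$ computes from $\bk$ a graph that differs from $G$ in at
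most $\varepsilon cN$ links on average.
\end{theorem}

\begin{proof}
By discarding the deepest generalized degrees we may assume $\alpha\le3cK$.
Put $d_0=(1+\varepsilon/4)\bar d$ and $\eta=\varepsilon/8$. For each $v$ with
$k_v^1\le d_0$, search for a set $U_v$ of $k_v^1$ other nodes that satisfies
(\ref{recursion}) in place of the neighbours of $v$. Output the pairs
$\{v,u\}$ with $u\in U_v$. If $v$ is regular, a set $U$ of the right size
qualifies exactly when
\begin{equation}
\sum_{u\in U}k_u^\ell=\sum_{u\sim v}k_u^\ell\qquad(1\le\ell<L). \label{sums}
\end{equation}

Root the ball of radius $4L$ in $G^*$ at a regular node $v\notin R$. For a
node $z$ at distance $2$ from $v$, let $R_j(z)$ be the set of $r\in R$ whose
parent is a descendant of $z$ at distance $j$ from $z$. The \emph{subtree} of
$z$ consists of $z$, its descendants and all the sets $R_j(z)$. Call $z$
\emph{fertile} if $|R_j(z)|\ge\nu^j/L$ for all but at most $\eta L$ values
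$j\le L-3$. As in Lemma~\ref{moments}, each $j\ge\eta L/2$ fails with
probability at most $C/c$. So $z$ is fertile with probability at least
$1-C/(\eta c)$.

Condition on $G^*$ and $\pi$. Fix a path $v,w,z$ with $z$ fertile, and a set
$U$ that avoids both $w$ and the subtree of $z$. Fix also the bits outside
that subtree. In equation (\ref{sums}) with $\ell=j+2$, the bits of $R_j(z)$
enter only through $k_w^{j+2}$, each with coefficient one. Those of
$R_{j'}(z)$ with $j'>j$ do not enter. A sum of $t$ of our bits takes any given
value with probability $O(t^{-1/2})$. Exposing the bits in order of $j$, we
find that (\ref{sums}) holds with probability at most
\[
N^{-(1-\eta)^2\alpha+o(1)}\le N^{-d_0-3}.
\]
We take a union bound over $(v,z,U)$ with $|U|\le d_0$. With probability
$1-o(1)$, whenever $U_v$ misses a neighbour $w$, it meets the subtree of every
fertile child of $w$. These subtrees are disjoint and $|U_v|\le2cK$. So $U_v$
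misses at most $8K^2$ neighbours that have at least $c/(4K)$ fertile children.

There remain the ordered links $(v,w)$ for which $v\in R$, or $v$ is
irregular, or $k_v^1>d_0$, or $w$ has fewer than $c/(4K)$ fertile children.
Their expected number is at most $\varepsilon cN/4$ for large $c$, by
Chernoff's bound for the degrees and Markov's inequality for the children that
are not fertile. Finally, each $U_v$ contains as many false neighbours as it
misses true ones. The expected error is thus at most
$16K^2N+\varepsilon cN/2+o(N)$.
\end{proof}

For $Q=1$ the condition of Theorem~\ref{local} reads
$\alpha\ge(1+\varepsilon)c$, which is a depth just above $\sqrt2\,L_*$.

\section{Conclusions}

We have found, to leading order at large connectivity, how far the
distance-based generalized degrees specify a network drawn from a
hidden-variable ensemble with a kernel bounded above and away from zero. At
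this order the only redundancy in the hierarchy is the one forced by counting,
namely that a sparse part of the network cannot pass its surplus of
information to a dense part. The entropy is exhausted at the depth
$L_*=2\sqrt{\alpha_*\log N/\log\nu}$.

Three questions are not settled here. The first is the exact value of
$\lim\Sigma_L$ at fixed $c$; our use of large $c$ is essential in
Lemma~\ref{decode}. The second is whether most links are uniquely determined,
without a sample, between $L_*$ and the depth of Theorem~\ref{local}. A small
entropy does not by itself imply this. The third is the corresponding formula
for walk counts.

\end{document}
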